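\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\TP}{\mathrm{TP}^{+}}
\newcommand{\TM}{\mathrm{TM}^{+}}

\begin{document}

\title{\bf Minimax Profile and Globe Tests of Mean Surfaces on Sparse Designed Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang et al.\ (2019) stated that their profile and globe statistics for two samples of surfaces are asymptotically chi-squared and consistent against every alternative, provided that each axis of a regular grid has many more than $\sqrt n$ points. Both conclusions can fail under their assumptions. We prove them for modified statistics on grids of any size, when the investigator may choose the grids, and we strengthen consistency to sharp bounds on power. Means and variances are assumed bounded, and no smoothness is needed. The chi-squared calibration uses fourth moment conditions, with principal components that either come from a pilot sample or are consistent and have non-collinear scores. Given variance bounds, we show that the minimax squared $L^2$ detection boundary of the globe problem, over all tests and all non-sequential plans with $N\times M$ points per surface, is $n^{-1}\{1+\log^2 n/\min(N,M)\}$. Thus order $\log^2 n$ points per axis are necessary and sufficient for root-$n$ power, whereas regular or independent grids need a power of $n$ even for smooth means. When $\min(N,M)=o(\log^2n)$, we find the limiting maximin power exactly and attain it. Parallel results hold for profiles.
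\end{abstract}

\section{INTRODUCTION}\label{sec1}

Bivariate functional data arise when each subject contributes a surface $X(s,t)$, such as rainfall by location and day, or mortality by age and year. Two samples of surfaces can be compared with one argument held fixed, or over the whole domain. \citet{Yang} called these the profile and globe problems. They projected the data onto the leading components of a marginal functional principal component analysis (FPCA) and added the squared standardized differences of the scores. Their Theorems 1 and 2 state that the resulting statistics are asymptotically chi-squared under the null hypothesis and diverge under every alternative. The assumptions include distinct eigenvalues, comparable sample sizes, and a regular $N\times M$ grid with $\min(N,M)/\sqrt n\to\infty$, where $n$ is the smaller sample size.

The grid requirement is costly when every value is a separate measurement, as in the water quality project that those authors mention. In such a study the investigator decides where to measure. It is then natural to ask how many points are needed, where they should go, and how much power they can provide.

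Projection tests for fully observed curves are treated by \citet{HK}, and with a growing number of projections by \citet{Fremdt}. \citet{BF} obtained separation rates for fully observed data with unknown covariance. \citet{Decker} test many mean curves simultaneously on a common grid whose size grows with $n$. For sparse data, \citet{ZSQ} developed two-sample inference, and \citet{MD} gave a global test that is valid from sparse to dense sampling. Their transition occurs at about $n^{1/(4\beta)}$ points per curve for smoothness $\beta$, in line with the classical testing rates \citep{IS}. For estimation, the transition is at $n^{1/(2\beta)}$ under both common and independent designs \citep{CY}. These thresholds are powers of $n$ and depend on smoothness. We know of no earlier work that finds the minimax power for functional means over all sampling plans.

Our plan has two parts. A small core grid is shared by all surfaces and supports the marginal FPCA. In addition, random probe locations are measured on subsets of the surfaces, the $b$th location on a number roughly proportional to $(\log b)/b$. Heavily replicated probes find small, widespread differences, and lightly replicated probes find large, local ones.

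We make three contributions. First, we obtain both conclusions of \citet{Yang} with no lower bound on the growth of the grid and no balance between the samples. With a pilot sample and bounded kurtosis, no eigenvalue condition is needed either. Some modification of their statistics is unavoidable (Remark~\ref{rem3}). Second, for bounded means and known variance bounds, we determine the squared detection boundaries over all non-sequential plans and all tests. They are
\[
\frac1n\Big\{1+\frac{\log^2n}{\min(N,M)}\Big\}
\qquad\text{and}\qquad
\frac1n\Big\{\log(eQ)+\frac{\log^2n}{N}\Big\}
\]
for the globe problem and for $Q$ simultaneous profiles, with $Q$ at most polynomial in $n$. No fixed order of smoothness of the means improves them. Third, if $\min(N,M)=o(\log^2n)$, the best limiting power of a level $\alpha$ globe test that can be guaranteed against bounded differences of $L^2$ norm at least $\rho$ is
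\[
1-(1-\alpha)e^{-\lambda},\qquad
\lambda=\lim\frac{\min(N,M)\,\rho^2}{(\sigma_1^2/n_1+\sigma_2^2/n_2)\log^2n},
\]
where $n_m$ and $\sigma_m^2$ are the size and variance bound of sample $m$. For comparison, we also find the globe boundary for smooth differences on independent random grids.

Several ingredients are borrowed. Dividing a budget among scales goes back to \citet{Levin} and is used in property testing \citep{BRY}; \citet{JHR} study a sequential problem of the same kind. Adding a screening term to a calibrated statistic is the power enhancement device of \citet{FLY}. Our probe statistic follows \citet{Catoni} and uses an inequality of \citet{Delyon}. The lower bound builds on sparse mixture arguments \citep{Ingster,DJ}. Sample splitting \citep{Cox} and the chi-squared approximation of a Wald statistic are standard. The new part is the allocation with its exact constant, together with a lower bound that holds for every plan.

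Section~\ref{sec2} gives the model and the plan. Sections~\ref{sec3} and~\ref{sec4} treat the profile and globe tests, Section~\ref{sec5} their optimality, and Section~\ref{sec6} their limitations. All proofs are in the Supplementary Material.

\section{MODEL AND DATA STRUCTURE}\label{sec2}

The surfaces
\[
X_i^{(m)}(s,t)=\mu_m(s,t)+\varepsilon_i^{(m)}(s,t),\qquad (s,t)\in[0,1]^2,\quad i\le n_m,\quad m=1,2,
\]
are jointly measurable, independent, and identically distributed within each sample. The errors have mean zero. Put $\delta=\mu_1-\mu_2$. The profile and globe hypotheses are
\[
H_0(t^*):\ \delta(\cdot,t^*)\equiv0,\qquad\qquad H_0:\ \delta\equiv0 .
\]
Let $\sigma_m^2$ be an upper bound for the pointwise variance in sample $m$, and write
\[
n=\min(n_1,n_2),\qquad L=\log n,\qquad v=\sigma_1^2/n_1+\sigma_2^2/n_2 .
\]
Limits are taken as $n\to\infty$. The laws of the surfaces, and all quantities not called fixed, may depend on $n$. In statements about power, the level $\alpha\in(0,1)$ is fixed.

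A \emph{plan of size $N\times M$} assigns to each surface a product grid with at most $N$ values of $s$ and at most $M$ values of $t$. The grids may be random and mutually dependent, but they are independent of the surfaces.

In our plan, every surface is recorded on a nonrandom \emph{core} grid of size $N_0\times M_0$. The probes depend on three integers: the number $R\ge1$ of probes allowed per surface, the number $Q\ge1$ of hypotheses, and a tuning constant $\kappa\ge2$. Form $u=\lfloor n/\kappa\rfloor$ disjoint \emph{units}, each with $q_m=\lfloor n_m/u\rfloor$ surfaces from sample $m$. Any remaining surfaces are recorded on the core only. The difference $D_i$ of the two sample averages within unit $i$ has mean $\delta$ and pointwise variance at most $\tau^2=\sigma_1^2/q_1+\sigma_2^2/q_2$. Set
\begin{equation}\label{Delta}
x_0=\kappa^3+\log Q,\qquad
\Delta=\Big(1+\frac2\kappa\Big)\frac{vL(L+2\log Q)}{R}+10\kappa x_0v .
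\end{equation}
For $1\le b\le\bar b=\lceil L^{1/4}/\Delta\rceil$, let $x_b=x_0+\log\{b\log^2(eb)\}$ and
\begin{equation}\label{rb}
\Delta_b=\begin{cases}\Delta/\kappa,&b\le\kappa,\\ \min(b\Delta,L^{-1/2}),&b>\kappa,\end{cases}
\qquad r_b=\Big\lceil\frac{2\tau^2x_b}{\Delta_b}\Big\rceil .
\end{equation}
Draw $\bar b$ probe locations independently from a probability measure $\pi$, whose $L^2$ norm is denoted by $\|\cdot\|_\pi$. Arrange the units in a circle. Probe 1 is measured on the first $r_1$ units, probe 2 on the next $r_2$, and so on. Let $I_b$ be the set of units that receive probe $b$.

Probe $b$ is designed to detect a squared difference of size $\Delta_b\approx b\Delta$ at its location. The expected number of probes that land on a detectable difference is therefore about $\sum_b\pi(\delta^2\ge b\Delta)\approx\|\delta\|_\pi^2/\Delta$, whatever the shape of $\delta$. The total cost is proportional to $\sum_b(\log b)/b\approx L^2/2$, which explains the squared logarithm.

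\section{Profile test of bivariate functional data}\label{sec3}

Suppose that $Q$ of the $M_0$ core values of $t$ are of interest, and let $t^*$ be one of them. Here $\pi$ is a measure on $[0,1]$, and probe $b$ adds a value $s_b$ to the grids of its units.

We begin with the marginal FPCA of \citet{Yang}, computed on the core. Within each sample, average the products of residuals at $(s,t)$ and $(s',t)$ over the surfaces and over $t$. Pool the two resulting kernels with weights proportional to $n_2$ and $n_1$, and let $\widehat\psi_1,\ldots,\widehat\psi_J$ be the leading eigenfunctions. Inner products on the core are averages over its points. The score vector $\eta_i^{(m)}$ has the $d=J$ entries $\langle X_i^{(m)}(\cdot,t^*),\widehat\psi_j\rangle$.

Let $\bar\eta^{(m)}$ and $\widehat\Sigma_m$ be the mean and the unbiased covariance matrix of the $n_m'$ score vectors used from sample $m$. Unless a pilot sample is set aside, $n_m'=n_m$. Define
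\begin{equation}\label{W}
\widehat\Omega=\frac{\widehat\Sigma_1}{n_1'}+\frac{\widehat\Sigma_2}{n_2'},\qquad
W=(\bar\eta^{(1)}-\bar\eta^{(2)})^{\top}\widehat\Omega^{\dagger}(\bar\eta^{(1)}-\bar\eta^{(2)}),\qquad
\widehat d=\operatorname{rank}\widehat\Omega,
\end{equation}
where $\dagger$ is the Moore--Penrose inverse. If the core is empty or $\widehat\Omega=0$, let $\widehat d=1$ and let $W$ be an independent $\chi^2_1$ variable.

For the probes, put $z_b=(s_b,t^*)$, $g(w)=\log(1+w+w^2/3)$ and $\theta_b=\{2x_b/(r_b\tau^2)\}^{1/2}$. Probe $b$ raises an \emph{alarm} if
\begin{equation}\label{alarm}
\max_{\pm}\ \sum_{i\in I_b}g\{\pm\theta_bD_i(z_b)\}\ge 5x_b/3 .
\end{equation}
The profile statistic is
\[
\TP(t^*)=W+n\,1\{\text{some probe raises an alarm}\},
\]
and the test rejects when it exceeds the quantile $\chi^2_{\widehat d,1-\alpha}$.

\begin{remark}\label{rem1}
Apart from the divisor in the sample variances, the statistics of \citet{Yang} are obtained from \eqref{W} by keeping only the diagonal of $\widehat\Omega$. Marginal FPCA scores can be correlated \citep{CDM,LC}, so we retain the whole matrix.
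\end{remark}

The theory uses the following conditions.

\begin{assumption}\label{a1}
For fixed positive $B,\sigma_1,\sigma_2$, we have $|\mu_m|\le B$ and $\operatorname{var}\varepsilon^{(m)}\le\sigma_m^2$ at every point.
\end{assumption}

\begin{assumption}\label{a2}
$\kappa=O(\log L)$, and $Q\le n^A$ for a fixed $A$.
\end{assumption}

\begin{assumption}\label{a3}
One of the following holds.

(a) The basis and its size $d$ are computed from a pilot sample containing at most half of each sample, and $W$ is computed from the other surfaces. Moreover $d\le d_n=o(n^{2/7})$ with $d_n$ nonrandom. For a fixed $C_4\ge3$, every finite linear combination $Y$ of values of $\varepsilon^{(m)}$ satisfies $\E Y^4\le C_4(\E Y^2)^2$.

(b) All surfaces are used in both steps, $d$ is fixed, and $\sup_{s,t}\E\varepsilon^{(m)}(s,t)^4=O(1)$. Up to signs, the estimated basis functions are within $o_p(1)$ of nonrandom unit vectors in the core norm. The covariance matrices $\Sigma_m$ of the scores on these vectors are such that the eigenvalues of $n(\Sigma_1/n_1+\Sigma_2/n_2)$ are bounded away from zero.
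\end{assumption}

The constant $B$ need not be known. Assumption~\ref{a3} concerns only $W$. Part (a) allows tied eigenvalues and a growing, data-dependent number of components. Part (b) is the setting of \citet{Yang}, whose eigenvalue conditions serve to make the basis consistent, with collinear scores excluded.

\begin{theorem}\label{thm1}
Let Assumptions \ref{a1}--\ref{a3} hold. For large $n$ the plan has size $(N_0+R)\times M_0$, and the probability of an alarm on any profile whose null hypothesis is true is at most $4e^{-\kappa^3}$. Furthermore:
\begin{enumerate}
\item[(i)] Under $H_0(t^*)$,
\[
\sup_{0<\alpha<1}\big|\Pr\{\TP(t^*)>\chi^2_{\widehat d,1-\alpha}\}-\alpha\big|\le4e^{-\kappa^3}+o(1).
\]
\item[(ii)] If $\|\delta(\cdot,t^*)\|_\pi^2/\Delta\to\infty$, an alarm is raised on this profile with probability tending to one. Hence $\TP(t^*)\overset{p}{\to}\infty$ and the power tends to one.
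\item[(iii)] Suppose that Assumption \ref{a3}(a) holds, $Q=1$, $\kappa\to\infty$ and $\kappa^4R=o(L^2)$. If $\|\delta(\cdot,t^*)\|_\pi^2\ge\{\lambda+o(1)\}vL^2/R$ for a fixed $\lambda\ge0$, the power is at least $1-(1-\alpha)e^{-\lambda}-o(1)$.
\end{enumerate}
\end{theorem}

For fixed $\kappa$, the separation in (ii) is $\Delta\asymp n^{-1}\{\log(eQ)+L^2/R\}$, and the limiting level error is below $0.0014$ already for $\kappa=2$. If $\kappa\to\infty$, however slowly, and $\widehat d$ equals a fixed $J$ with probability tending to one, then $\TP(t^*)\overset{d}{\to}\chi^2_J$ under the null hypothesis.

\section{Globe test of bivariate functional data}\label{sec4}

For the globe problem the FPCA has a second stage. Project the residual surfaces onto $\widehat\psi_j$ to obtain curves in $t$, and let $\widehat\phi_{j1},\ldots,\widehat\phi_{jK_j}$ be the leading eigenfunctions of their pooled covariance. The score vector consists of the $d=\sum_{j\le J}K_j$ core inner products of a surface with the functions $\widehat\psi_j(s)\widehat\phi_{jk}(t)$. Define $W$ and $\widehat d$ by \eqref{W}, and read Assumption~\ref{a3} for this basis.

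Take $Q=1$ and let $\pi$ be a measure on $[0,1]^2$. A probe $z_b=(s_b,t_b)$ now adds one value to each axis. With alarms defined by \eqref{alarm}, put
\[
\TM=W+n\,1\{\text{some probe raises an alarm}\}.
\]

\begin{theorem}\label{thm2}
Let Assumptions \ref{a1}--\ref{a3} hold. For large $n$ the plan has size $(N_0+R)\times(M_0+R)$. Furthermore:
\begin{enumerate}
\item[(i)] Under $H_0$,
\[
\sup_{0<\alpha<1}\big|\Pr(\TM>\chi^2_{\widehat d,1-\alpha})-\alpha\big|\le4e^{-\kappa^3}+o(1).
\]
In particular, $\TM\overset{d}{\to}\chi^2_{\sum_jK_j}$ if $\kappa\to\infty$ and $\widehat d$ equals a fixed $\sum_jK_j$ with probability tending to one.
\item[(ii)] If $n\|\delta\|_\pi^2/(\kappa^4+L^2/R)\to\infty$, an alarm is raised with probability tending to one. Hence $\TM\overset{p}{\to}\infty$ and the power tends to one.
\item[(iii)] Suppose that Assumption \ref{a3}(a) holds, $\kappa\to\infty$ and $\kappa^4R=o(L^2)$. If $\|\delta\|_\pi^2\ge\{\lambda+o(1)\}vL^2/R$ for a fixed $\lambda\ge0$, the power is at least $1-(1-\alpha)e^{-\lambda}-o(1)$.
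\end{enumerate}
\end{theorem}

Let $\pi$ be Lebesgue measure. A single probe per surface then gives consistency against every fixed bounded $\delta$ with $\iint\delta^2>0$. It does so uniformly over differences whose norm is of larger order than $n^{-1/2}\log n$.

\begin{remark}\label{rem2}
Data already recorded on a regular grid are covered as well. Take that grid as the core and let $\pi$ be uniform on it. Probes then need no new measurements, so we may set $R=\lceil L^2\rceil$. The test is consistent against every fixed continuous $\delta\not\equiv0$ when $N,M\to\infty$ at any speed.

If the variance bounds are unknown, one may use $\sigma_1^2=\sigma_2^2=\log L$ in the construction. Parts (i) and (ii) of both theorems remain true, with the squared separation in (ii) enlarged by the factor $\log L$. The proofs cover this choice.
\end{remark}

\begin{remark}\label{rem3}
Theorems 1 and 2 of \citet{Yang} do not hold as stated. Let $e_j(s)$ be the $j$th nonconstant function of the orthonormal cosine basis on $[0,1]$, and in both samples take
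\[
\varepsilon(s,t)=\sum_{j,k\ge1}2^{-j}10^{-k}\zeta_{jk}\,e_j(s)e_{j+k}(t).
\]
The $\zeta_{jk}$ are independent standard normal variables, except that $\zeta_{21}=\zeta_{11}$. Since $e_2\perp e_3$, we have $\psi_j=e_j$ and $\phi_{jk}=e_{j+k}$, with distinct eigenvalues at each stage. Their 90\% rule selects $J=2$ and $K_1=K_2=1$ with probability tending to one. The covariance is Lipschitz, so on their grids the usual perturbation bound makes the retained eigenfunctions root-$n$ consistent.

The two globe scores are perfectly correlated. The null limit of their globe statistic is thus $2\chi^2_1$, and the nominal 5\% test has limiting size 8.3\%. The profile limit has variance larger than that of $\chi^2_2$ whenever $e_2(t^*)e_3(t^*)\ne0$. Finally, if $\mu_1=e_3(s)e_4(t)$ and $\mu_2=0$, the projections of $\delta$ on the estimated basis are $O_p(n^{-1/2})$. Both statistics then stay bounded in probability.
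\end{remark}

\section{Optimality of the sampling plan}\label{sec5}

In this section $\pi$ is Lebesgue measure. Let $\mathcal M$ be the class of pairs of laws that satisfy Assumption~\ref{a1} and the moment inequality in Assumption~\ref{a3}(a). In the globe problem, set $G=\min(N,M)$ and $Q=1$. In the profile problem, set $G=N$ and take as null hypothesis that all $Q$ profiles agree.

For $\rho>0$ and a fixed integer $\beta\ge0$, let $\mathcal M_\beta(\rho)$ be the part of $\mathcal M$ in which $\delta$, or one of the $Q$ profiles of $\delta$, respectively, has $L^2$ norm at least $\rho$ and has continuous derivatives of orders $1,\ldots,\beta$ bounded by $B$. Thus $\beta=0$ imposes no smoothness. A test has \emph{level} $\alpha$ if its rejection probability is at most $\alpha+o(1)$ uniformly over the null part of $\mathcal M$. Its \emph{minimal power} is the infimum of its power over $\mathcal M_\beta(\rho)$.

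\begin{theorem}\label{thm3}
Let $Q\le n^A$. Consider any plans of size $N\times M$ and any tests of level $\alpha$.
\begin{enumerate}
\item[(i)] If $\rho^2=\{\lambda+o(1)\}vL^2/G$ for a fixed $\lambda\ge0$, the minimal power is at most $1-(1-\alpha)\exp\{-(2\beta+1)^2\lambda\}+o(1)$.
\item[(ii)] If $\rho^2=o\{v\log(eQ)\}$, the minimal power is at most $\alpha+o(1)$.
\end{enumerate}
\end{theorem}

Call $\rho_n^2$ a \emph{squared detection boundary} if minimal power tending to one is attainable at level $\alpha$ when $\rho/\rho_n\to\infty$, while minimal power is at most $\alpha+o(1)$ when $\rho/\rho_n\to0$.

\begin{corollary}\label{cor1}
Let $Q\le n^A$, and allow all plans of size $N\times M$.
\begin{enumerate}
\item[(i)] For every $\beta\ge0$, the squared detection boundary is $n^{-1}\{\log(eQ)+L^2/G\}$.
\item[(ii)] Let $\beta=0$, $Q=1$, $G=o(L^2)$ and $\rho^2\sim\lambda vL^2/G$ with $\lambda>0$. The largest attainable limit of the minimal power is $1-(1-\alpha)e^{-\lambda}$. It is attained by $\TP$ or $\TM$ under Assumption \ref{a3}(a), with $R/G\to1$ and $\kappa\to\infty$ sufficiently slowly.
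\end{enumerate}
\end{corollary}

When $G$ is bounded, $R/G\to1$ means that the core is empty. When $G\to\infty$, a core with $o(G)$ points per axis is asymptotically free.

The two usual plans are much less efficient. On a regular grid, divide the coarser axis into $2G$ equal intervals. At least $G$ of them have no grid value in their interior, and smooth bumps of height $cG^{-\beta}$ placed there are invisible. Root-$n$ power therefore requires $G\gtrsim n^{1/(2\beta)}$ for $\beta\ge1$. For independent grids we have the following.

\begin{theorem}\label{thm4}
Let $\beta\ge1$, and let each surface have $N$ values of $s$ and $M$ values of $t$, all independent and uniform on $[0,1]$. For this plan the squared detection boundary of the globe problem is
\[
\max\big\{n^{-1},\ (nG)^{-4\beta/(4\beta+1)},\ (nNM)^{-2\beta/(2\beta+1)}\big\}.
\]
\end{theorem}

For continuously differentiable means, root-$n$ power thus needs order $n^{1/2}$ points per axis or more on a regular grid, order $n^{1/4}$ on independent grids, and order $\log^2n$ under the best plan.

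\section{Discussion}\label{sec6}

Dense grids are not needed to compare two mean surfaces, provided that measurements can be replicated at suitably chosen locations. The arguments apply to functions of three or more arguments, a case raised by \citet{Yang}. The probes use only the measure $\pi$, and the lower bound uses only one axis. Hence Theorem~\ref{thm2} and the globe parts of Theorem~\ref{thm3} and Corollary~\ref{cor1} hold for such data, with $G$ the smallest number of values on an axis and with any basis that satisfies Assumption~\ref{a3}.

The results have limits. The logarithmic grid size requires control over the sampling. The lower bounds use Gaussian errors with rough paths, and faster rates may be possible when the errors are known to be smooth. Plans that react to earlier measurements are not covered. We have not found the exact power when $G$ is of order $\log^2n$ or larger, or for many simultaneous profiles. Finally, the constants in \eqref{Delta} and \eqref{rb} were chosen to simplify the proofs, and we have not studied finite-sample performance.

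\bigskip
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

The positive constants $c$ and $C$ depend only on fixed quantities. Since $q_m\ge\kappa$ and $q_mu\le n_m<(q_m+1)u$,
\begin{equation}\label{tau}
uv\le\tau^2\le(1+1/\kappa)uv .
\end{equation}
Whether the $\sigma_m$ are fixed or chosen as in Remark~\ref{rem2}, Assumption~\ref{a2} gives
\begin{equation}\label{orders}
\begin{gathered}
c/\kappa\le\tau^2=O(\log L),\qquad c/n\le\Delta=O(L^3/n),\\
\log\bar b\le L+O(\log L),\qquad x_{\bar b}=O(L).
\end{gathered}
\end{equation}
In particular, for large $n$ we have $\bar b>\kappa$, $\bar b\Delta\le2L^{1/4}$, and $\Delta_b\le L^{-1/2}$ for all $b$.

\subsection*{Three lemmas}

\begin{lemma}\label{l1}
Under Assumptions \ref{a1} and \ref{a2} and for large $n$, we have $r_b\le u$ for all $b$ and $\sum_br_b\le uR$. Hence $|I_b|=r_b$ and no unit receives more than $R$ probes.
\end{lemma}

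\noindent\emph{Proof.} Note that $x_b\le x_0+3\log b$. If $b\le\kappa$ then $x_b\le2x_0$, and for every $b$ we have $x_b/b\le x_0+3\le2\kappa x_0$. So if $\Delta_b$ equals $\Delta/\kappa$ or $b\Delta$, then by \eqref{tau} and \eqref{Delta},
\[
2\tau^2x_b/\Delta_b\le3uv\cdot2\kappa x_0/\Delta\le0.6u .
\]
If $\Delta_b=L^{-1/2}$, then $r_b=O(L^2)$. This proves the first claim.

For $b>\kappa$ we have $1/\Delta_b\le1/(b\Delta)+L^{1/2}$. Also $\sum_{b\le\bar b}(\log b)/b\le1+\frac12\log^2\bar b$ and $\sum_{b\le\bar b}1/b\le1+\log\bar b$. By \eqref{orders},
\begin{align*}
\frac{\Delta}{\tau^2}\sum_br_b
&\le\frac{\bar b\Delta}{\tau^2}+4\kappa^2x_0+2\sum_{b\le\bar b}\frac{x_b}b+2\bar b\Delta L^{1/2}x_{\bar b}\\
&\le L(L+2\log Q)+O(L^{7/4}).
\end{align*}
Therefore
\[
\sum_br_b\le\frac{1+1/\kappa}{1+2/\kappa}\{1+O(L^{-1/4})\}\,uR\le uR
\]
for large $n$, because $\kappa=o(L^{1/4})$. \hfill$\square$

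\begin{lemma}\label{l2}
Let Assumptions \ref{a1} and \ref{a2} hold and let $n$ be large. Condition on the probe locations and put $y=|\delta(z_b)|$. If $y=0$, probe $b$ raises an alarm with probability at most $2e^{-x_b}$. If $y^2\ge(1+1/\kappa)^2\Delta_b$, it fails to do so with probability at most $3\kappa^2/x_b$.
\end{lemma}

\noindent\emph{Proof.} We omit the index $b$ from $x_b,r_b,\theta_b$, and use $r\theta^2\tau^2=2x$. If $y=0$, then for either sign
\[
\E\exp\sum_{i\in I_b}g\{\pm\theta D_i(z_b)\}\le(1+\theta^2\tau^2/3)^r\le e^{2x/3}.
\]
Markov's inequality gives the first claim.

Direct differentiation shows that
\[
g'(w)-(1-w/3)=\frac{w^3}{9(1+w+w^2/3)},
\]
so $g(w)\ge w-w^2/6$ for all $w$; this is Delyon's inequality. With $a=1+2w/3$ we also have $g'(w)=4a/(1+3a^2)$, so $|g'|\le2/\sqrt3$.

Let $S$ be the sum in \eqref{alarm} taken with the sign of $\delta(z_b)$, and put $y_0=\theta\tau^2$. Then $y_0^2=2x\tau^2/r\le\Delta_b$, so $y/y_0\ge1+1/\kappa$. Moreover $\theta y=y_0y/\tau^2\le C\kappa L^{-1/4}=o(1/\kappa)$, uniformly in $b$. For large $n$ it follows that
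\[
\E S-\frac{5x}3\ge r\theta y-\frac{r\theta^2(\tau^2+y^2)}6-\frac{5x}3
=2x\Big\{\frac y{y_0}\Big(1-\frac{\theta y}6\Big)-1\Big\}\ge\frac x\kappa .
\]
The Lipschitz bound gives $\operatorname{var}S\le\frac43r\theta^2\tau^2=8x/3$. Chebyshev's inequality completes the proof. \hfill$\square$

\begin{lemma}\label{l3}
Under Assumption \ref{a3} and the relevant null hypothesis, $\Pr(W>\chi^2_{\widehat d,1-\alpha})\to\alpha$ uniformly in $\alpha$. Under Assumption \ref{a3}(a), this probability is at least $\alpha-o(1)$ for arbitrary means.
\end{lemma}

\noindent\emph{Proof.} In case (a), condition on the pilot sample and let $\Omega=\E\widehat\Omega$. All bounds below are uniform in the pilot sample. If the core is empty or $\Omega=0$, the claim holds by our convention. Otherwise let $d_0$ be the rank of $\Omega$. The centered scores lie in the range of $\Omega$ almost surely. We project onto that range and use coordinates in which $\Omega=I$.

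The difference of the mean scores is then $h+\sum_i\xi_i$, where $h$ is nonrandom and vanishes under the null hypothesis. The $\xi_i$ are independent and centered, and their covariances add up to $I$. Within sample $m$ they are identically distributed, so $\E|\xi_i|^2\le d_0/n_m'$. By Minkowski's inequality, $\E|\xi_i|^4\le C_4(d_0/n_m')^2$.

\citet{Bentkus} proved that, for independent centered vectors whose sum has identity covariance, the law of the sum and the standard normal law differ on convex sets by at most $Cd_0^{1/4}\sum_i\E|\xi_i|^3$. Here this bound is $O(d_n^{7/4}n^{-1/2})=o(1)$. In the Frobenius norm,
\[
\E\|\widehat\Omega-I\|^2\le C\sum_i\E|\xi_i|^4=O(d_n^2/n).
\]
With probability tending to one, therefore, $\|\widehat\Omega-I\|\le n^{-1/7}$. On that event $\widehat d=d_0$, and $W$ lies between the two numbers $|h+\sum_i\xi_i|^2/(1\pm n^{-1/7})$. The $\chi^2_{d_0}$ density $f$ satisfies $xf(x)\le C\sqrt{d_0}$. Multiplying a quantile by $1\pm n^{-1/7}$ thus changes its probability by $O(n^{-1/7}\sqrt{d_n})=o(1)$. This proves the claim for $h=0$. For other $h$, use the fact that shifting a standard normal vector cannot increase the probability of a centered ball.

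In case (b), under the null hypothesis, the difference of the sample mean surfaces (or profiles) has core norm $O_p(n^{-1/2})$. The sample covariance operators have traces $O_p(1)$. After fixing signs, which do not affect $W$, we may replace the estimated basis by the nonrandom one. This changes $\sqrt n(\bar\eta^{(1)}-\bar\eta^{(2)})$ and $n\widehat\Omega$ by $o_p(1)$. Lyapunov's theorem, the consistency of the sample covariance matrices and the eigenvalue bound then give $\Pr(\widehat d=d)\to1$ and $W\overset{d}{\to}\chi^2_d$. \hfill$\square$

\subsection*{Proof of Theorems \ref{thm1} and \ref{thm2}}

Write $f$ for $\delta(\cdot,t^*)$ in Theorem~\ref{thm1} and for $\delta$ in Theorem~\ref{thm2}. In the latter case $\Delta\asymp v(\kappa^4+L^2/R)$. The size of the plan follows from Lemma~\ref{l1}. Since $\sum_{b\ge1}\{b\log^2(eb)\}^{-1}\le2$, Lemma~\ref{l2} bounds the probability of an alarm for any true hypothesis by
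\begin{equation}\label{fa}
Q\sum_b2e^{-x_b}\le4e^{-\kappa^3}.
\end{equation}
Together with Lemma~\ref{l3}, this proves (i).

Put $w=f^2/(1+1/\kappa)^2$. Call probe $b$ a \emph{hit} if $w\ge\Delta_b$ at its location. Hits are independent, with probabilities $p_b=\pi(w\ge\Delta_b)$. For large $n$ we have $w\le4B^2\le\bar b\Delta$. At a point where $w\ge\Delta/\kappa$, it follows that
\[
\#\{b\le\bar b:\Delta_b\le w\}\ge\max(\kappa,\lfloor w/\Delta\rfloor)\ge\frac{\kappa}{\kappa+1}\,\frac w\Delta .
\]
At all other points the last expression is below $1/\kappa$. Integration with respect to $\pi$ gives
\begin{equation}\label{hits}
\sum_bp_b\ge\frac{\|f\|_\pi^2}{(1+1/\kappa)^3\Delta}-\frac1\kappa .
\end{equation}
For large $n$ an alarm forces rejection, because $\widehat d=o(n)$.

For (ii), fix an integer $b_0\ge2$. By \eqref{hits}, $\sum_{b>b_0}p_b\to\infty$, so with probability tending to one some $b>b_0$ is a hit. Given the locations, the first such probe fails to raise an alarm with probability at most
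\[
3\kappa^2/(\kappa^3+\log b_0)\le3(\log b_0)^{-1/3}.
\]
Since $b_0$ is arbitrary, (ii) follows.

Under the conditions of (iii), $\Delta\sim vL^2/R$. By \eqref{hits}, the probability of no hit is at most $\exp(-\sum_bp_b)\le e^{-\lambda}+o(1)$. This event depends only on the probe locations, so it is independent of $(W,\widehat d)$. Lemmas~\ref{l2} and~\ref{l3} now bound the acceptance probability by $(1-\alpha)e^{-\lambda}+3/\kappa+o(1)$. \hfill$\square$

\subsection*{Proof of Theorem \ref{thm3}}

Put $\gamma_m=\sigma_m^2/(n_mv)$, so that $\gamma_1+\gamma_2=1$ and
\begin{equation}\label{info}
\sum_mn_m\gamma_m^2/\sigma_m^2=1/v .
\end{equation}
We compare zero means with the means $\mu_1=\gamma_1\delta$ and $\mu_2=-\gamma_2\delta$. All errors will be Gaussian, so they satisfy the moment inequality that defines $\mathcal M$. We use two standard facts about the squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dP'})^2$. It is subadditive over products, and its square root bounds the total variation distance.

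\medskip\noindent\emph{Part (i), the errors.} In the globe problem we may assume $G=N$, by symmetry. Divide the $s$-axis into $k'$ equal intervals. On the $j$th interval let $\varepsilon^{(m)}(s,t)=\sigma_m\zeta_j$, where the $\zeta_j$ are independent standard normal variables. Given the law of the plan, choose $k'$ so large that, with probability at least $1-1/n$, no two distinct $s$-values of one surface share an interval. Condition on grids with this property. All bounds below are uniform over such grids.

Our alternatives will not depend on $t$. The data then reduce to independent normal observations, at most $N$ per surface.

\medskip\noindent\emph{The prior.} Fix $\epsilon\in(0,1/4)$ and a smooth function $h$ supported in $(0,1)$, with $0\le h\le1$ and $\int h^2\ge1-\epsilon$. Set
\[
k=\lceil n^{(1-\epsilon)/(2\beta+1)}\rceil,\qquad \bar L=\frac{(1-2\epsilon)L}{2\beta+1},\qquad h_j(s)=h(ks-j+1),\quad j\le k .
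\]
Draw $\ell$ from the density $2\ell/\{(1-\epsilon^2)\bar L^2\}$ on $[\epsilon\bar L,\bar L]$. Given $\ell$, put
\[
p=e^{-\ell},\qquad a^2=\frac{\rho^2}{(1-\epsilon)^2p},\qquad\delta(s,t)=a\sum_{j\le k}\omega_jh_j(s),
\]
where the $\omega_j$ are independent Bernoulli$(p)$ variables. Since $kp\ge n^{\epsilon/(2\beta+1)}$, we have $\sum_j\omega_j\ge(1-\epsilon)kp$ with probability tending to one, and then $\|\delta\|\ge\rho$. Also
\[
a^2k^{2\beta}=O(\rho^2k^{2\beta+1})=O(L^2n^{-\epsilon}),
\]
so $\delta$ and its derivatives up to order $\beta$ tend to zero uniformly. The prior therefore gives mass $1-o(1)$ to $\mathcal M_\beta(\rho)$.

Let $w_j$ be the sum of $\gamma_m^2h_j(s)^2/\sigma_m^2$ over all the observations. By \eqref{info}, $\sum_jw_j\le N/v$. Given $\ell$, the likelihood ratio is $\prod_j(1-p+p\Lambda_j)$. Under the null hypothesis the $\Lambda_j$ are independent, with $\log\Lambda_j$ normal of mean $-a^2w_j/2$ and variance $a^2w_j$. Call $j$ \emph{heavy} if $a^2w_j>2(1-\epsilon)\ell$, and \emph{light} otherwise.

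\medskip\noindent\emph{Heavy indices.} Index $j$ is heavy exactly when
\[
\ell e^{-\ell}<y_j:=\frac{\rho^2w_j}{2(1-\epsilon)^3}.
\]
For large $n$, the function $\ell e^{-\ell}$ decreases on $[\epsilon\bar L,\bar L]$. The values of $\ell$ that make $j$ heavy, if there are any, form an interval whose left endpoint $\ell_j\ge\epsilon\bar L$ satisfies $\ell_je^{-\ell_j}\le y_j$. Hence
\[
\E_\ell[\,p\,1\{j\text{ heavy}\}]\le\frac{2(\ell_j+1)e^{-\ell_j}}{(1-\epsilon^2)\bar L^2}\le\frac{\{2+o(1)\}y_j}{(1-\epsilon^2)\bar L^2}.
\]
Let $T$ be the number of heavy indices. Summation over $j$ gives $\E_\ell(pT)\le\lambda_\epsilon+o(1)$, where
\[
\lambda_\epsilon=\frac{(2\beta+1)^2\lambda}{(1-\epsilon)^3(1-\epsilon^2)(1-2\epsilon)^2}.
\]
Let $F$ be the event that $\omega_j=0$ for every heavy $j$. Since $p\to0$ uniformly, Jensen's inequality yields
\begin{equation}\label{F}
\Pr(F)=\E_\ell(1-p)^T\ge\exp[\E_\ell\{T\log(1-p)\}]\ge e^{-\lambda_\epsilon}-o(1).
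\end{equation}

\medskip\noindent\emph{Light indices.} Given $\ell$ and $F$, the likelihood ratio is the product over the light indices. For $y\ge-1$,
\[
(\sqrt{1+y}-1)^2\le\min(y^2,|y|)\le|y|^{1+\epsilon}.
\]
Apply this with $y=p(\Lambda_j-1)$, and write $x=a^2w_j$. If $x\le1$, the squared Hellinger distance of factor $j$ from the null law is at most $p^2(e^x-1)\le2p^2x$. If $1<x\le2(1-\epsilon)\ell$, it is at most
\[
p^{1+\epsilon}(1+\E\Lambda_j^{1+\epsilon})\le2p\exp\{-\epsilon\ell+\epsilon(1+\epsilon)x/2\}\le2pe^{-\epsilon^3\ell}.
\]
In both cases it is at most $2pxe^{-\epsilon^3\ell}$. The sum over the light indices is therefore at most
\[
2e^{-\epsilon^3\ell}pa^2N/v=O(L^2e^{-\epsilon^4\bar L})=o(1).
\]
So, given $F$, the data are within $o(1)$ of the null law in total variation.

\medskip\noindent\emph{Conclusion.} Let $A_0$ be the null acceptance probability given the grids. By \eqref{F}, the acceptance probability under the prior, given the grids, is at least $A_0e^{-\lambda_\epsilon}-o(1)$. The level condition gives $\E A_0\ge1-\alpha-o(1)$. Averaging over the grids shows that the minimal power is at most $1-(1-\alpha)e^{-\lambda_\epsilon}+o(1)$. Letting $\epsilon\downarrow0$ proves (i).

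\medskip\noindent\emph{Part (ii).} Divide the $t$-axis into $Q$ intervals, each containing one of the profiles; in the globe problem use the whole axis. On the $j$th interval let $\varepsilon^{(m)}(s,t)=\sigma_m\zeta_j$. Let $\delta$ equal $\rho$ on one uniformly chosen interval and zero elsewhere. Even if the surfaces are fully observed, \eqref{info} shows that the chi-squared divergence of this mixture from the null law is $(e^{\rho^2/v}-1)/Q$. Put $c_n=\rho^2/\{v\log(eQ)\}\to0$. For $c_n\le1$, concavity gives $\{(eQ)^{c_n}-1\}/Q\le ec_n$, which tends to zero. \hfill$\square$

\subsection*{Proof of Corollary \ref{cor1}}

For the upper bound in (i), use an empty core, $R=G$, and a fixed $\kappa$ with $4e^{-\kappa^3}\le\alpha$. Reject when there is an alarm. The level follows from \eqref{fa}, and the power from part (ii) of Theorems~\ref{thm1} and~\ref{thm2}. These statements hold along arbitrary sequences of laws, so they are uniform.

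For the lower bound, pass to a subsequence on which one of the two terms of the boundary is the larger. Then apply Theorem~\ref{thm3}(ii), or Theorem~\ref{thm3}(i) with $\lambda=0$.

For (ii), choose $\kappa\to\infty$ with $\kappa=O(\log L)$ and $\kappa^4G=o(L^2)$. Parts (i) and (iii) of Theorems~\ref{thm1} and~\ref{thm2} then match Theorem~\ref{thm3}(i) with $\beta=0$. \hfill$\square$

\subsection*{Proof of Theorem \ref{thm4}}

Let $\rho_n^2$ be the stated maximum, assume $N\le M$, and put $k=\lceil\rho_n^{-1/\beta}\rceil\le2\sqrt n$.

\medskip\noindent\emph{Upper bound.} Let $\Pi$ be the orthogonal projection onto piecewise polynomials of degree less than $\beta$ on $k\times k$ equal squares. Its kernel satisfies $|\Pi(z,z')|\le Ck^2$ when $z$ and $z'$ share a square, and vanishes otherwise. Taylor's theorem gives $\|\Pi\delta\|^2\ge\|\delta\|^2-C\rho_n^2$.

For $i\le n$, let $V_i^{(m)}$ be the average of $X_i^{(m)}(z)\Pi(z,\cdot)$ over the grid of that surface, and put $V_i=V_i^{(1)}-V_i^{(2)}$. Then $\E V_i=\Pi\delta$. For two different surfaces, let $Y_s$ be $k/N^2$ times the number of pairs of $s$-values, one from each grid, that share an interval of the partition. Define $Y_t$ likewise. The indicators counted are pairwise independent, so $\E Y_s^2\le1+k/N^2$ and $\E Y_t^2\le1+k/M^2$. Minkowski's inequality, applied given the grids, yields
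\[
\E\langle V_1,V_2\rangle^2\le C(1+k/N^2)(1+k/M^2)=:\Gamma^2 .
\]
The definition of $\rho_n$ gives $\Gamma/n\le C\rho_n^2$. The left side of the display is the squared Hilbert--Schmidt norm of $\E(V_1\otimes V_1)$, so $\E\langle V_1,\Pi\delta\rangle^2\le\Gamma\|\Pi\delta\|^2$. The statistic $U=\sum_{i\ne j}\langle V_i,V_j\rangle/\{n(n-1)\}$ therefore satisfies
\[
\E U=\|\Pi\delta\|^2,\qquad \operatorname{var}U\le\frac{4\Gamma\|\Pi\delta\|^2}{n}+\frac{4\Gamma^2}{n^2}.
\]
By Chebyshev's inequality, rejecting when $U>2\Gamma/(n\sqrt\alpha)$ has level $\alpha$, and its minimal power tends to one if $\rho/\rho_n\to\infty$.

\medskip\noindent\emph{Lower bound.} Let $\rho/\rho_n\to0$, and pass to a subsequence on which one term attains the maximum. Theorem~\ref{thm3}(ii) handles the first term. For the others, let the smaller sample carry the whole difference, and let the other mean be zero.

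For the second term, use the errors and bumps $h_j$ from the proof of Theorem~\ref{thm3}(i), with the present $k$. Take $\delta=a\sum_j\pm h_j(s)$, with independent fair signs and $a=C\rho$. For a suitable $C$, these alternatives lie in $\mathcal M_\beta(\rho)$ for large $n$, since $ak^\beta\to0$. Given the grids, a cell with $r$ observations contributes at most
\[
\min\{2,\cosh(Ca^2r)-1\}\le C'a^4r^2
\]
to the squared Hellinger distance. The expected sum of $r^2$ over the cells is at most $nN+(nN)^2/k\le C(nN)^2/k$. The expected squared distance is thus at most $C\rho^4(nN)^2/k\le C(\rho/\rho_n)^4\to0$.

For the third term, let the errors be independent on sufficiently small squares, and use the $k^2$ bumps $h_j(s)h_{j'}(t)$ with independent fair signs. The expected sum of $r^2$ is now at most
\[
nNM\{1+(N+M)/k+nNM/k^2\}\le C(nNM)^2/k^2,
\]
because $k\le2\sqrt n$. The expected squared distance is again at most $C(\rho/\rho_n)^4$. In both cases the total variation distance from the null law tends to zero. \hfill$\square$

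\end{document}
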